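# Topological lower semicontinuity of the solution map to a parametric vector variational inequality

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider a parametric weak vector variational inequality in $\mathbb R^n$ with a continuous operator and closed convex constraint sets. We assume that the constraint sets converge near the unperturbed solution set, and that the unperturbed solutions satisfy a local strict Minty inequality, which is weaker than strict monotonicity. Given a compact set of unperturbed solutions, we prove that for all nearby parameters the complement of the solution set can be pushed off it by a continuous map close to the identity. Consequently the solution map is lower semicontinuous, continua of solutions persist, and the covering dimension and the length of the solution set are lower semicontinuous. So is its Hausdorff measure of every integer dimension, if the unperturbed solution set is a countable union of $C^1$ manifolds. We also prove partial converses concerning the hypothesis and the conclusion.

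**Keywords** Parametric vector variational inequality · Lower semicontinuity · Degree theory · Covering dimension · Hausdorff measure

## 1 Introduction

Vector variational inequalities originate in the work of Giannessi [14] and express first-order conditions for problems with several criteria. Even under strong monotonicity, the solution set of such a problem is usually a curve or a surface. A stability theorem should therefore say what happens to this curve or surface when the data change.

Let $X\subset\mathbb R^n$ be open and let $M,\Lambda$ be metric spaces. Let $K:\Lambda\to2^{\mathbb R^n}$ have closed convex values, let $f_1,\dots,f_m:M\times X\to\mathbb R^n$ be continuous, and put
$$f(\mu,x)u=(\langle f_1(\mu,x),u\rangle,\dots,\langle f_m(\mu,x),u\rangle).$$
Let $C\ne\mathbb R^m$ be a closed convex cone in $\mathbb R^m$ with nonempty interior. For $p=(\mu,\lambda)$, the problem is to find $x\in K(\lambda)\cap X$ such that
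$$f(\mu,x)(y-x)\notin-\operatorname{Int}C\quad\text{for all }y\in K(\lambda).\tag{1}$$
Its solution set is $S(p)$. We fix $p_0=(\mu_0,\lambda_0)$ and assume that $S_0:=S(p_0)$ is nonempty.

Lee, Kim, Lee and Yen [18] obtained Hölder estimates for $S$ under strong monotonicity. Cheng and Zhu [5] proved lower semicontinuity by scalarization. Wong [21, Theorem 2.2] proved it when $S_0$ is bounded, the maps $f_i(\mu_0,\cdot)$ are strictly monotone and $K$ has the Aubin property, with no monotonicity required of the perturbed operators. Zhong and Huang [24] extended Wong's results to reflexive spaces under strict pseudomonotonicity or degree conditions. Other criteria, mostly for vector equilibrium problems, rest on linear scalarization [4,19], gap functions [7] or nonlinear scalarization [22].

Lower semicontinuity says that each point of $S_0$ is close to a point of $S(p)$. It allows a curve of solutions to break into pieces and lose a fixed part of its length (Example 3.6). We prove a stronger property in finite dimensions, under hypotheses weaker than Wong's. We assume only a local strict Minty inequality for the unperturbed problem and local convergence of the constraint sets. Theorem 2.4 then gives, for every compact $A\subset S_0$, every $\varepsilon>0$ and all $p$ near $p_0$, a continuous map
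$$\Phi:\mathbb R^n\setminus S(p)\to\mathbb R^n\setminus A,\qquad\|\Phi(y)-y\|\le\varepsilon .$$
Thus any set that cannot be moved off $A$ by a continuous displacement of size $\varepsilon$ must meet $S(p)$. For balls centred in $A$, this is ordinary lower semicontinuity.

Under the same hypotheses, Theorem 3.2 shows that continua of solutions persist, that the covering dimension cannot drop, and that
$$\liminf_{p\to p_0}\mathcal H^k(S(p)\cap U)\ge\mathcal H^k(S_0\cap U)\quad\text{for every open }U\subset\mathbb R^n\tag{2}$$
when $k=0,1$. Here $\mathcal H^k$ is Hausdorff measure. The case $k=0$ is equivalent to lower semicontinuity. For $k\ge2$ we prove (2) under a regularity condition on $S_0$ alone, and we show that it can fail without such a condition. To our knowledge, the conclusions beyond lower semicontinuity are new even under Wong's hypotheses.

Several ideas come from other settings. Comparing sets through maps close to the identity goes back to Borsuk [2]. Continua and higher-dimensional sets of solutions of equations with parameters were obtained by degree methods in [3,8]. Franek and Krčál [11] described the zero sets of all small perturbations of a map in homotopy terms, and Theorem 4.2 is in the same spirit.

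Section 2 proves the main theorem and a rate of convergence. Section 3 treats connectedness, dimension and measure. Section 4 contains the converse results.

## 2 A descent-direction approach

We begin with a problem without parameters. Write $\bar B$ for the closed unit ball, $A^\varepsilon=A+\varepsilon\bar B$, and $\Pi_\Omega$ for the metric projection onto a nonempty closed convex set $\Omega$. We use Tietze's theorem in the following form: a continuous map from a closed subset of a metric space into a closed Euclidean ball extends to a continuous map of the whole space into that ball.

Let $C^*$ be the dual cone of $C$ and fix $e\in\operatorname{Int}C$, with $e=(1,\dots,1)$ when $C=\mathbb R^m_+$. The set $\Xi=\{\xi\in C^*:\langle\xi,e\rangle=1\}$ is nonempty, compact and convex. For a continuous map $g$ from $X$ into the space $L(\mathbb R^n,\mathbb R^m)$ of linear maps, put
$$h_g(x,u)=\max_{\xi\in\Xi}\langle\xi,g(x)u\rangle .$$
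This is the usual nonlinear scalarization [13]. It is continuous and is sublinear in $u$, and
$$g(x)u\in-\operatorname{Int}C\iff h_g(x,u)<0,\qquad g(x)u\in-C\iff h_g(x,u)\le0 .$$
We write $h_\mu$ when $g=f(\mu,\cdot)$. We denote by $\operatorname{Sol}(g,\Omega)$ the solution set of (1) with operator $g$ and constraint set $\Omega$.

**Lemma 2.1** *The set $\operatorname{Sol}(g,\Omega)$ is closed in $X$, and there is a continuous map $w:\Pi_\Omega^{-1}(X)\to\mathbb R^n$ with the following properties.*

(a) *$w(y)=0$ if and only if $y\in\operatorname{Sol}(g,\Omega)$.*

(b) *If $w(y)\ne0$, $t>0$ and $z=y+tw(y)\in\Omega$, then $y\in\Omega$ and $h_g(y,y-z)<0$.*

*Proof* We use the descent direction of [9,15]. For $x\in\Omega\cap X$, let $x+v(x)$ be the unique minimizer on $\Omega$ of the strongly convex function
$$y\mapsto h_g(x,y-x)+\tfrac12\|y-x\|^2 .$$
The minimum is at most $0$, so $v$ is locally bounded. If $x_j\to x$, every cluster point of $x_j+v(x_j)$ minimizes the function belonging to $x$. Hence $v$ is continuous.

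If $x$ is a solution, then $v(x)=0$. Otherwise $h_g(x,y-x)<0$ for some $y\in\Omega$, and the function is negative at $x+t(y-x)$ for small $t>0$. In that case $h_g(x,v(x))<0$. So $\operatorname{Sol}(g,\Omega)=v^{-1}(0)$, which is closed in $X$.

Define
$$w(y)=y-\Pi_\Omega y-v(\Pi_\Omega y).$$
For $y\in\Omega$ we have $w(y)=-v(y)$, and both assertions follow. For $y\notin\Omega$, put $x=\Pi_\Omega y$ and $\eta=y-x\neq0$. Then $\langle\eta,z-x\rangle\le0$ for all $z\in\Omega$. Taking $z=x+v(x)$ gives $\langle\eta,w(y)\rangle\ge\|\eta\|^2>0$, so $w(y)\ne0$. Moreover $\langle\eta,y+tw(y)-x\rangle>0$ for $t>0$, so $y+tw(y)\notin\Omega$. □

**Definition 2.2** Let $A,T\subset\mathbb R^n$ be compact and let $\varepsilon>0$. We say that $T$ *$\varepsilon$-spans* $A$ if $T\subset A^\varepsilon$ and there is a continuous map $\Phi:\mathbb R^n\setminus T\to\mathbb R^n\setminus A$ with $\|\Phi(y)-y\|\le\varepsilon$ for all $y\notin T$.

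The map $S$ is *topologically lower semicontinuous* at $p_0$ if, for every nonempty compact $A\subset S_0$ and every $\varepsilon>0$, the set $S(p)$ contains a set that $\varepsilon$-spans $A$ for all $p$ near $p_0$.

A set that $\varepsilon$-spans $A$ also $\varepsilon'$-spans $A$ for every $\varepsilon'\ge\varepsilon$.

**Lemma 2.3** *Suppose that $T$ $\varepsilon$-spans $A$.*

(a) *For every open $O\supset T$ there is a continuous $\tilde\Phi:\mathbb R^n\to\mathbb R^n$ with $\|\tilde\Phi(y)-y\|\le\varepsilon$ for all $y$ and $\tilde\Phi^{-1}(A)\subset O$.*

(b) *$A\subset T^\varepsilon$.*

*Proof* For (a), extend $y\mapsto\Phi(y)-y$ from $\mathbb R^n\setminus O$ by Tietze's theorem. For (b), suppose that $z\in A$ and that $z+\varepsilon\bar B$ misses $T$. Then $y\mapsto z+y-\Phi(y)$ maps this ball continuously into itself. Brouwer's theorem gives a point $y$ with $\Phi(y)=z$, a contradiction. □

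Here is the main result.

**Theorem 2.4** *Assume the following conditions.*

(i) *Every point of $S_0$ has a neighborhood $W\subset X$ such that*
$$f(\mu_0,y)(y-z)\notin-C\quad\text{for all }z\in S_0\cap W,\ y\in K(\lambda_0)\cap W,\ y\ne z .$$

(ii) *For each $z\in S_0$, $\operatorname{dist}(z,K(\lambda))\to0$ as $\lambda\to\lambda_0$. Moreover, there is an open set $X_0$ with $S_0\subset X_0\subset X$ such that $x\in K(\lambda_0)$ whenever $\lambda_j\to\lambda_0$, $x_j\in K(\lambda_j)$ and $x_j\to x\in X_0$.*

*Then:*

(a) *$S$ is topologically lower semicontinuous at $p_0$.*

(b) *In particular, $S$ has nonempty values near $p_0$ and is lower semicontinuous at $p_0$.*

The proof rests on the next lemma, in which $A$ need not be contained in $\Omega$.

**Lemma 2.5** *Let $A$ be nonempty and compact, $\rho>0$ and $\delta\ge0$. Suppose that $A\subset\Omega^\delta$, $A^{\rho+2\delta}\subset X$, and*
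$$h_g(y,y-z)\ge0\quad\text{whenever }y\in\Omega,\ z\in\Omega\cap A^\delta,\ \|y-z\|=\rho.\tag{3}$$
*Then $T=\operatorname{Sol}(g,\Omega)\cap A^{\rho+\delta}$ $(\rho+\delta)$-spans $A$.*

*Proof* Put $\varepsilon=\rho+\delta$ and $F=\Omega\cap A^\delta$. The set $T$ is compact by Lemma 2.1. The projection $\Pi_\Omega$ is nonexpansive and moves points of $A$ by at most $\delta$, so $\Pi_\Omega(A^\varepsilon)\subset A^{\varepsilon+\delta}\subset X$. Hence
$$\Theta(y)=y+\rho\,\frac{w(y)}{\|w(y)\|}$$
is defined and continuous on $A^\varepsilon\setminus T$. If $z=\Theta(y)$ belonged to $F$, Lemma 2.1(b) would contradict (3). So $\Theta$ takes values in $\mathbb R^n\setminus F$.

On $\mathbb R^n\setminus F$ define
$$\Psi(z)=z+\delta\,\frac{z-\Pi_\Omega z}{\|z-\Pi_\Omega z\|+\operatorname{dist}(z,A^\delta)} .$$
The denominator vanishes only on $F$. Thus $\Psi$ is continuous and $\|\Psi(z)-z\|\le\delta$. Suppose that $\Psi(z)\in A$. Then $z\in A^\delta$, and therefore $z\notin\Omega$. So $\Psi$ moves $z$ by exactly $\delta$ along the normal ray from $\Pi_\Omega z$ through $z$, and
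$$\operatorname{dist}(\Psi(z),\Omega)=\|z-\Pi_\Omega z\|+\delta>\delta .$$
This contradicts $A\subset\Omega^\delta$.

Hence $\Phi=\Psi\circ\Theta$ maps $A^\varepsilon\setminus T$ into $\mathbb R^n\setminus A$ and moves points by at most $\varepsilon$. Its domain is closed in $\mathbb R^n\setminus T$. By Tietze's theorem it extends to $\mathbb R^n\setminus T$ with the same bound on the displacement. Points outside $A^\varepsilon$ are too far from $A$ to be mapped into it, so the extension avoids $A$. □

*Proof of Theorem 2.4* Fix a nonempty compact $A\subset S_0$ and $\varepsilon>0$. By compactness there is $\rho\in(0,\varepsilon/2]$ such that $A^{3\rho}\subset X_0$ and each ball $z+\rho\bar B$, $z\in A$, lies in one of the neighborhoods $W$ of (i). Put
$$\delta(\lambda)=\max_{z\in A}\operatorname{dist}(z,K(\lambda)).$$
Distance functions are 1-Lipschitz, so (ii) gives $\delta(\lambda)\to0$. We may assume that $\delta(\lambda)\le\rho$.

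We claim that (3) holds with $g=f(\mu,\cdot)$, $\Omega=K(\lambda)$ and $\delta=\delta(\lambda)$ for all $p$ near $p_0$. Otherwise there are $(\mu_j,\lambda_j)\to p_0$ and $y_j,z_j\in K(\lambda_j)$ with
$$\operatorname{dist}(z_j,A)\to0,\qquad\|y_j-z_j\|=\rho,\qquad h_{\mu_j}(y_j,y_j-z_j)<0 .$$
Along a subsequence, $z_j\to z\in A$ and $y_j\to y$, where $\|y-z\|=\rho$. Then $y\in X_0$, so $y\in K(\lambda_0)$ by (ii). Continuity gives $h_{\mu_0}(y,y-z)\le0$, contrary to (i). This proves the claim.

Lemma 2.5 now gives (a), since $\rho+\delta(\lambda)\le\varepsilon$. Assertion (b) follows from Lemma 2.3(b). □

**Remark 2.6** Condition (i) holds whenever $g=f(\mu_0,\cdot)$ satisfies
$$g(x)(y-x)\notin-\operatorname{Int}C\ \Longrightarrow\ g(y)(y-x)\notin-C\qquad(x\ne y)\tag{4}$$
on $K(\lambda_0)\cap X$. This is a strict form of the weak $C$-pseudomonotonicity of Yu and Yao [23].

Suppose that $C\supset\mathbb R^m_+$ and that the $f_i(\mu_0,\cdot)$ are strictly monotone. Each $\xi\in\Xi$ is then nonnegative and nonzero. So $\langle\xi,g(x)(y-x)\rangle\ge0$ implies $\langle\xi,g(y)(y-x)\rangle>0$, and (4) holds.

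The Aubin property of order $\alpha>0$ at $(\lambda_0,z)$ requires constants $k_0,r_0>0$ such that
$$K(\lambda')\cap(z+r_0\bar B)\subset K(\lambda)+k_0\,d(\lambda,\lambda')^\alpha\bar B$$
for $\lambda,\lambda'$ near $\lambda_0$. If it holds at every $z\in S_0$, then taking $\lambda'=\lambda_0$ and $\lambda=\lambda_0$ in turn gives (ii). Thus Theorem 2.4(b) contains [21, Theorem 2.2], without boundedness of $S_0$.

That theorem is stated for $C\subset\mathbb R^m_+$, but its proof uses $C^*\subset\mathbb R^m_+$, that is, $C\supset\mathbb R^m_+$. We read it in the latter sense, since the literal statement fails. Indeed, take $C=\{0\le y_2\le y_1\}$, $K=[-1,1]$, $f_2=x-2$ and $f_1=f_2-x^2/4-\mu$. The solution set is $\{0,1\}$ for $\mu=0$ and $\{1\}$ for $\mu>0$.

Lemma 2.5 also gives a rate. For $q=2$ and $\alpha=1$ its exponents are $1$ and $1/2$, as in the strongly monotone theory [18].

**Proposition 2.7** *Let $S_0$ be compact, and let $K$ have the Aubin property of order $\alpha$ at $(\lambda_0,z)$ for each $z\in S_0$. Suppose that there are $c,r,L>0$ and $q>1$ such that $S_0^r\subset X$,*
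$$h_{\mu_0}(y,y-z)\ge c\|y-z\|^q\quad\text{for }z\in S_0,\ y\in K(\lambda_0),\ \|y-z\|\le r,$$
*and $\|f(\mu,x)-f(\mu_0,x')\|\le L(d(\mu,\mu_0)+\|x-x'\|)$ for $x,x'\in S_0^r$ and $\mu$ near $\mu_0$. Then there is $\kappa>0$ such that, for $p\ne p_0$ near $p_0$, the set $S(p)$ contains a set that $\varepsilon$-spans $S_0$, where*
$$\varepsilon=\kappa\big(d(\mu,\mu_0)^{1/(q-1)}+d(\lambda,\lambda_0)^{\alpha/q}\big).$$

*Proof* By compactness we can decrease $r$ and choose $k_0$ so that, with $\delta=k_0d(\lambda,\lambda_0)^\alpha$,
$$S_0\subset K(\lambda)^\delta,\qquad K(\lambda)\cap S_0^r\subset K(\lambda_0)^\delta$$
for $\lambda$ near $\lambda_0$. Put $s=d(\mu,\mu_0)$ and $\rho=\kappa_0(s^{1/(q-1)}+\delta^{1/q})$, where $\kappa_0\ge4$. For $p$ near $p_0$ we have $4\delta\le\rho\le r/2$.

Let $y,z$ be as in (3), with $A=S_0$ and $\Omega=K(\lambda)$. Choose $y'\in K(\lambda_0)$ and $z'\in S_0$ within distance $\delta$ of $y$ and $z$. Then $\rho/2\le\|y'-z'\|\le r$. For a constant $L_1$ independent of $p$ and $\kappa_0$,
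$$h_\mu(y,y-z)\ge h_{\mu_0}(y',y'-z')-L_1(s\rho+\delta)\ge\rho^q\big(c2^{-q}-L_1\kappa_0^{1-q}-L_1\kappa_0^{-q}\big).$$
Fix $\kappa_0$ so large that the last expression is nonnegative, and apply Lemma 2.5. □

The next example satisfies (i), although no linear scalarization of it has an isolated solution.

**Example 2.8** Let $n\ge2$, $C=\mathbb R^2_+$ and $X=K(\lambda_0)=\mathbb R\times\mathbb R^{n-1}$, with points $(t,s)$. Let $\varphi:\mathbb R\to\mathbb R^{n-1}$ be nonconstant, with $\|\varphi(t)-\varphi(t')\|\le|t-t'|^{1/2}$. Put
$$f_1(\mu_0,(t,s))=(1,\,s-\varphi(t)),\qquad f_2(\mu_0,(t,s))=(-1,\,s-\varphi(t)).$$
Then $S_0$ is the graph of $\varphi$. For $z=(t',\varphi(t'))$ and $y=(t,s)\ne z$,
$$h_{\mu_0}(y,y-z)=|t-t'|-\tfrac14\|\varphi(t)-\varphi(t')\|^2+\big\|s-\tfrac12(\varphi(t)+\varphi(t'))\big\|^2>0 .$$
So (i) holds.

No convex combination $\xi_1f_1+\xi_2f_2$ is monotone, as one sees from two points with $s-s'=\frac12(\varphi(t)-\varphi(t'))\ne0$. Its variational inequality has no solution if $\xi_1\ne\xi_2$, and has the whole graph as solution set if $\xi_1=\xi_2$. Neither theorem of [21] applies.

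## 3 A degree-theoretic approach to the size of the solution sets

We first recall a cohomological form of the degree. Let $Z$ be a compact metric space, let $Z'\subset Z$ be closed, and let $k\ge1$. Let $\phi:Z\to\mathbb R^k$ be continuous without zeros on $Z'$, and put $I=[-1,1]$. For large $t$, the map $\Pi_{I^k}\circ(t\phi)$ sends $(Z,Z')$ to $(I^k,\partial I^k)$. The pull-back of the standard generator is a Čech class
$$[\phi]\in\check H^k(Z,Z';\mathbb Z),$$
which does not depend on $t$.

Below, $\dim$ is covering dimension, a continuum is a nonempty compact connected set, and $c_k$ is the volume of the unit ball of $\mathbb R^k$. The following facts are classical. See [20] for (a)–(c), [16, Chaps. VI and VIII] for (d), [6, Theorem 3.18] for (e) and [1, Theorem 2.56] for (f). For the Brouwer degree we refer to [17].

**Theorem 3.1**

(a) *(Existence) If $[\phi]\ne0$, then $\phi$ has a zero.*

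(b) *(Homotopy) A homotopy without zeros on $Z'$ preserves $[\phi]$.*

(c) *(Suspension) Let $D$ be a closed Euclidean ball centred at $0$. The identity has nonzero class on $(D,\partial D)$. If $[\phi]\ne0$, then $(\zeta,u)\mapsto(\phi(\zeta),u)$ has nonzero class on $(Z\times D,\,(Z'\times D)\cup(Z\times\partial D))$.*

(d) *(Alexandroff–Hopf) If $\dim Z=k$, there are $Z'$ and $\phi$ with $[\phi]\ne0$. If $\dim Z<k$, every continuous map $Z\to\mathbb R^k$ is a uniform limit of continuous maps without zeros.*

(e) *(Gołąb) If continua $T_j\subset\mathbb R^n$ converge to a continuum $T$ in the Hausdorff metric, then $\mathcal H^1(T)\le\liminf_j\mathcal H^1(T_j)$.*

(f) *(Density) Let $\nu$ be a Radon measure on an open set $U\subset\mathbb R^n$. The set of $x\in U$ with $\limsup_{r\to0}\nu(x+r\bar B)/(c_kr^k)\ge1$ has $\mathcal H^k$-measure at most $\nu(U)$.*

Let $\Gamma_k$ be the set of points $\gamma(0)$, where $\gamma$ is a continuous map from a neighborhood of $0\in\mathbb R^k$ into $S_0$ that is differentiable at $0$ with injective derivative.

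**Theorem 3.2** *Assume (i) and (ii) of Theorem 2.4, and let $U\subset\mathbb R^n$ be open.*

(a) *If $A\subset S_0$ is a continuum and $\varepsilon>0$, then for all $p$ near $p_0$ the set $S(p)$ contains a continuum at Hausdorff distance at most $\varepsilon$ from $A$.*

(b) *$\dim(S(p)\cap U)\ge\dim(S_0\cap U)$ for all $p$ near $p_0$.*

(c) *Inequality (2) holds for $k=0$ and $k=1$.*

(d) *For every integer $k\ge1$,*
$$\liminf_{p\to p_0}\mathcal H^k(S(p)\cap U)\ge\mathcal H^k(\Gamma_k\cap U).$$

We need two lemmas. Part (a) of the first adapts Browder's continuation argument [3].

**Lemma 3.3** *Suppose that $T$ $\varepsilon$-spans $A$.*

(a) *If $A$ is a continuum, then $A\subset Q^\varepsilon$ for some component $Q$ of $T$.*

(b) *Let $\gamma:Z\to A$ and $\phi:\mathbb R^n\to\mathbb R^k$ be continuous. If $\phi$ has no zero in $\gamma(Z')^\varepsilon$ and $[\phi\circ\gamma]\ne0$, then $\phi$ has a zero in $T$.*

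*Proof* (a) Suppose not. Then each component of $T$ misses some ball $z+\varepsilon\bar B$ with $z\in A$. Since $T$ is compact, the component lies in a relatively open and closed subset of $T$ that misses the same ball. Hence $T$ is a disjoint union of compact sets $T_1,\dots,T_l$, where $T_i$ misses $z_i+\varepsilon\bar B$ for some $z_i\in A$.

Choose disjoint bounded open sets $O_i\supset T_i$ that miss these balls, and take $\tilde\Phi$ from Lemma 2.3(a) with $O=\bigcup_iO_i$. Then $\tilde\Phi(\partial O_i)$ misses the connected set $A$. So the Brouwer degree $\deg(\tilde\Phi,O_i,z)$ is constant for $z\in A$. It vanishes at $z_i$, because $z_i\notin\tilde\Phi(O_i)$.

On the other hand, $\tilde\Phi$ is a bounded perturbation of the identity, so its degree at $z\in A$ on a large ball is $1$. Since $\tilde\Phi^{-1}(z)\subset O$, this contradicts additivity.

(b) Suppose not, and take $\tilde\Phi$ from Lemma 2.3(a) with $O=\{\phi\ne0\}$. Put $\beta(y)=\tilde\Phi(y)-y$ and $D=2\varepsilon\bar B$. For $t\in[0,1]$, define on $Z\times D$
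$$G_t(\zeta,u)=\big(\phi(\gamma(\zeta)+tu),\ u+t\beta(\gamma(\zeta)+u)\big).$$
At a zero of $G_t$, the second component gives $\|u\|\le\varepsilon$, and the first then gives $\zeta\notin Z'$. By Theorem 3.1(b),(c), $[G_1]=[G_0]\ne0$. So $G_1$ has a zero $(\zeta,u)$. The point $y=\gamma(\zeta)+u$ satisfies $\phi(y)=0$ and $\tilde\Phi(y)=\gamma(\zeta)\in A$. This contradicts $\tilde\Phi^{-1}(A)\subset O$. □

**Lemma 3.4** *Assume (i). Let $N\subset X$ be a compact neighborhood of $z_0\in S_0$. If $\{z_0\}$ is a component of $S_0\cap N$, then $z_0$ is isolated in $S_0$.*

*Proof* Take an open ball $W\subset N$ centred at $z_0$ as in (i). The projection onto $K(\lambda_0)$ maps $W$ into itself. So the field $w$ of Lemma 2.1 for the unperturbed problem is defined on $W$.

Suppose that $z_1\in S_0\cap W$ and $z_1\ne z_0$. The point $z_0$ has arbitrarily small relatively open and closed neighborhoods in the compact set $S_0\cap N$. Hence there is an open $V\ni z_0$ with $\bar V\subset W\setminus\{z_1\}$ and $\partial V\cap S_0=\emptyset$.

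For $z\in\{z_0,z_1\}$, the homotopy $(1-t)w(y)+t(y-z)$ has no zero $y\in\partial V$. This is clear for $t=0,1$. For $0<t<1$, a zero would give $z=y+\frac{1-t}{t}w(y)$, and Lemma 2.1(b) would contradict (i). Therefore
$$1=\deg(\mathrm{id},V,z_0)=\deg(w,V,0)=\deg(\mathrm{id},V,z_1)=0,$$
which is absurd. □

*Proof of Theorem 3.2* (a) Combine Theorem 2.4 with Lemma 3.3(a), recalling that $T\subset A^\varepsilon$.

(b) Put $k=\dim(S_0\cap U)$. For $k\le0$ the assertion follows from lower semicontinuity, so let $k\ge1$. The set $S_0\cap U$ is $\sigma$-compact. By the countable sum theorem [16, Chap. III], it contains a compact set $A$ of dimension $k$.

Theorem 3.1(d) gives a closed $A'\subset A$ and a map $\phi:A\to\mathbb R^k$ with nonzero class on $(A,A')$. Extend $\phi$ continuously to $\mathbb R^n$. Choose $\varepsilon,\eta>0$ such that $A^\varepsilon\subset U$ and $\|\phi\|>\eta$ on $(A')^\varepsilon$. For $p$ near $p_0$, some $T\subset S(p)\cap U$ $\varepsilon$-spans $A$.

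Suppose that $\dim T<k$. By Theorem 3.1(d) and Tietze's theorem, there is a continuous $\phi':\mathbb R^n\to\mathbb R^k$ without zeros in $T$ and with $\|\phi'-\phi\|\le\eta$. It has no zero in $(A')^\varepsilon$, and $[\phi'|_A]=[\phi|_A]\ne0$ by the linear homotopy. This contradicts Lemma 3.3(b). Hence $\dim(S(p)\cap U)\ge\dim T\ge k$.

(c) For $k=0$, apply lower semicontinuity to disjoint neighborhoods in $U$ of finitely many points of $S_0\cap U$.

For $k=1$, let $p_j\to p_0$ and $\mathcal H^1(S(p_j)\cap U)\to\ell<\infty$. We must show that $\mathcal H^1(S_0\cap U)\le\ell$. Let $N\subset U\cap X$ be compact, and let $A_1,\dots,A_l$ be distinct components of $S_0\cap N$. By (a), each $A_i$ is a Hausdorff limit of continua in $S(p_j)$. For large $j$ these continua are disjoint and lie in $U$. Theorem 3.1(e) gives $\sum_i\mathcal H^1(A_i)\le\ell$.

A continuum with more than one point has positive length. So $S_0\cap N$ has at most countably many such components, and their union has length at most $\ell$. By Lemma 3.4, the other points of $S_0\cap\operatorname{Int}N$ are isolated, and so they form a countable set. Thus $\mathcal H^1(S_0\cap\operatorname{Int}N)\le\ell$. Letting $\operatorname{Int}N$ increase to $U\cap X$ proves (c).

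(d) We use the blow-up method of [10]. Let $p_j\to p_0$ and $\mathcal H^k(S(p_j)\cap U)\to\ell<\infty$. Let $\nu_j$ be the restriction of $\mathcal H^k$ to $S(p_j)\cap U$. Along a subsequence, $\nu_j$ converges weakly* to a Radon measure $\nu$ on $U$. Then $\nu(U)\le\ell$, and $\nu(F)\ge\limsup_j\nu_j(F)$ for compact $F\subset U$.

Let $x=\gamma(0)\in\Gamma_k\cap U$. After a linear change of variables, $J=\gamma'(0)$ satisfies $J^{\mathsf T}J=\mathrm{id}$. Fix $\theta\in(0,1/2)$. For all small $r>0$, the ball $F=x+(1+2\theta)r\bar B$ lies in $U$ and
$$\|\gamma(\zeta)-x-J\zeta\|\le\theta r\quad\text{on }Z=\{\zeta\in\mathbb R^k:\|\zeta\|\le r\}.$$
For large $j$, some $T_j\subset S(p_j)$ $(\theta r)$-spans $\gamma(Z)$. In particular $T_j\subset F$.

Let $b\in\mathbb R^k$ with $\|b\|<(1-2\theta)r$, and put $\phi(y)=J^{\mathsf T}(y-x)-b$. If $\zeta\in\partial Z$ and $\|y-\gamma(\zeta)\|\le\theta r$, then
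$$\|\phi(y)-\zeta\|\le2\theta r+\|b\|<\|\zeta\| .$$
So $\phi$ has no zero in $\gamma(\partial Z)^{\theta r}$, and $\phi\circ\gamma$ is homotopic to the identity without zeros on $\partial Z$. By Lemma 3.3(b), $\phi$ has a zero in $T_j$.

Thus the image of $T_j$ under the 1-Lipschitz map $y\mapsto J^{\mathsf T}(y-x)$ contains an open $k$-ball of radius $(1-2\theta)r$. It follows that
$$\nu\big(x+(1+2\theta)r\bar B\big)\ge\limsup_j\mathcal H^k(T_j)\ge c_k(1-2\theta)^kr^k .$$
Let $r\to0$ and then $\theta\to0$. The upper $k$-density of $\nu$ at $x$ is at least $1$, and Theorem 3.1(f) gives $\mathcal H^k(\Gamma_k\cap U)\le\nu(U)\le\ell$. □

In the following cases, part (d) yields (2) in full. The additional conditions concern only the unperturbed problem.

**Proposition 3.5** *Assume (i) and (ii).*

(a) *If $S_0$ is a countable union of $C^1$ submanifolds of any dimensions, then (2) holds for every integer $k\ge0$. This applies when $X$, $C$, $K(\lambda_0)$ and $f(\mu_0,\cdot)$ are semialgebraic.*

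(b) *If $X=\mathbb R^n$, $C=\mathbb R^m_+$ and each $f_i(\mu_0,\cdot)$ is strongly monotone on $K(\lambda_0)$, then (2) holds for $k=m-1$.*

*Proof* By Theorem 3.2(c) we may assume that $k\ge1$. It suffices to show that $\mathcal H^k(S_0\setminus\Gamma_k)=0$.

(a) The submanifolds of dimension at least $k$ lie in $\Gamma_k$, and the others are $\mathcal H^k$-null. For semialgebraic data, $S_0$ is semialgebraic by the Tarski–Seidenberg theorem, and so it is a finite union of $C^1$ submanifolds.

(b) For $\xi\in\Xi$, the variational inequality on $K(\lambda_0)$ with operator $\sum_i\xi_if_i(\mu_0,\cdot)$ has a unique solution $\sigma(\xi)$. By [21, Lemma 2.1], $S_0=\sigma(\Xi)$. Let $c$ be a common modulus of strong monotonicity. Adding the inequalities for $\xi$ and $\xi'$ gives
$$c\,\|\sigma(\xi)-\sigma(\xi')\|\le\|f(\mu_0,\sigma(\xi'))\|\,\|\xi-\xi'\| .$$
Hence $\sigma$ is bounded, and then Lipschitz, on the $k$-simplex $\Xi$. By Rademacher's theorem and the area formula [1], $\mathcal H^k$-almost every point of $S_0$ is the image of a relative interior point of $\Xi$ at which $\sigma$ has an injective derivative. Such points belong to $\Gamma_k$. □

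**Example 3.6** (a) Lower semicontinuity does not imply (2) for $k=1$, even if it holds under all continuous perturbations of the operator. Let $E\subset(0,1)$ be compact and nowhere dense, with positive length. Take $K=[0,1]$, $C=\mathbb R^2_+$, $f_1=\operatorname{dist}(\cdot,E)$ and $f_2=-1$. Then $S_0=[0,1]$. Each point of the dense set $[0,1]\setminus E$ remains a solution under small perturbations, so lower semicontinuity always holds. But if $f_1$ is replaced by $f_1-\mu$ with $\mu>0$, no point of $E$ is a solution.

(b) Conditions (i) and (ii) do not imply (2) for $k=2$. In Example 2.8 take $n=3$ and keep $K$ fixed. Let $\varphi$ be a small multiple of Hilbert's square-filling curve, which is $\frac12$-Hölder, extended by constants outside $[0,1]$. Then $S_0$ projects onto a square, so $\mathcal H^2(S_0)>0$. Replacing $\varphi$ by piecewise linear uniform approximations gives solution sets that are polygonal lines, and these are $\mathcal H^2$-null.

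## 4 Converse results

We first examine the hypothesis on the operator. Let $X$ be open and convex, and let $g:X\to L(\mathbb R^n,\mathbb R^m)$ be continuous. Call $(g,C)$ *universally stable* if $S$ is topologically lower semicontinuous at $p_0$ for every problem (1) that satisfies $f(\mu_0,\cdot)=g$ and (ii). For $a\in\mathbb R^n$, put
$$g_a(x)u=(g(x)u,\langle x-a,u\rangle).$$
The operator $g_a$ has one more criterion, which expresses closeness to the reference point $a$.

**Theorem 4.1**

(a) *If (4) holds on $X$, then $(g,C)$ is universally stable.*

(b) *If $(g,C)$ is universally stable, then for all $x,y\in X$,*
$$g(x)(y-x)\notin-\operatorname{Int}C\ \Longrightarrow\ g(y)(y-x)\notin(-C)\setminus C .\tag{5}$$

(c) *Condition (4) holds on $X$ if and only if $(g_a,C\times\mathbb R_+)$ is universally stable for every $a\in\mathbb R^n$.*

For a pointed cone, the sufficient condition (4) and the necessary condition (5) differ only in whether $g(y)(y-x)=0$ is allowed.

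*Proof* Assertion (a) follows from Remark 2.6 and Theorem 2.4.

(b) We may assume that $\bar u=y-x\ne0$. Put $x_t=x+t\bar u$ and $H(t)=h_g(x_t,\bar u)$, and suppose that $H(0)\ge0$. We use fixed segments $K=[x_\alpha,x_\beta]\subset X$ and the operators
$$f(\mu,z)u=g(z)u-\mu\langle\bar u,u\rangle e,\qquad\mu\ge\mu_0=0 .$$
Write $S(\mu)$ for the solution sets. Since $h_\mu(x_t,\bar u)=H(t)-\mu\|\bar u\|^2$,
$$x_t\notin S(\mu)\quad\text{if }\mu>0,\ \alpha\le t<\beta\text{ and }H(t)\le0.\tag{6}$$

Suppose that $H(\beta)<0$ for some $\beta>0$ with $x_\beta\in X$. Let $\alpha$ be the largest zero of $H$ in $[0,\beta]$. Then $x_\alpha\in S(0)$, while (6) gives $S(\mu)\subset\{x_\beta\}$ for $\mu>0$. This contradicts lower semicontinuity. So $H(t)\ge0$ for all $t\ge0$ with $x_t\in X$.

Now suppose that $g(y)\bar u\in(-C)\setminus C$. Then $H(1)\le0$ and $h_g(y,-\bar u)>0$. For small $\tau>0$, both $h_g(x_t,\bar u)$ and $h_g(x_t,-\bar u)$ are nonnegative when $|t-1|\le\tau$. With $K=[x_{1-\tau},x_{1+\tau}]$ we therefore have $S(0)=K$. By (6), $y\notin S(\mu)$ for $\mu>0$, so every connected subset of $S(\mu)$ lies in one half of $K$. By Lemma 3.3(a), no subset of $S(\mu)$ $\varepsilon$-spans $K$ when $\varepsilon<\tau\|\bar u\|$. This contradiction proves (5).

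(c) Assume (4), and let $\bar u=y-x\ne0$. If $g_a(x)\bar u\notin-\operatorname{Int}(C\times\mathbb R_+)$, then $g(x)\bar u\notin-\operatorname{Int}C$ or $\langle x-a,\bar u\rangle\ge0$. In the first case $g(y)\bar u\notin-C$, and in the second $\langle y-a,\bar u\rangle>0$. So $g_a$ satisfies (4) for the cone $C\times\mathbb R_+$, and (a) applies.

Conversely, suppose that (4) fails at $x,y$, and take $a=y+\bar u$. Then $g_a(x)\bar u\notin-\operatorname{Int}(C\times\mathbb R_+)$. The vector $g_a(y)\bar u=(g(y)\bar u,-\|\bar u\|^2)$ lies in $-(C\times\mathbb R_+)$ but not in $C\times\mathbb R_+$. By (b), $(g_a,C\times\mathbb R_+)$ is not universally stable. □

We turn to the conclusion of Theorem 2.4. For the unconstrained problems below, every set that $\varepsilon$-spans the solution set is, up to an arbitrarily small thickening, the whole solution set of a nearby problem. In this sense one cannot require the perturbed solution sets to contain more than the theorem provides.

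**Theorem 4.2** *Let $g:\mathbb R^n\to L(\mathbb R^n,\mathbb R^m)$ be uniformly continuous, and let $A=\operatorname{Sol}(g,\mathbb R^n)$ be nonempty and compact. Put*
$$\omega(\varepsilon)=\sup\{\|(g(x)-g(x'))^{\mathsf T}\xi\|:\ \|x-x'\|\le\varepsilon,\ \xi\in\Xi\}.$$
*Suppose that $T$ $\varepsilon$-spans $A$ and that $O\supset T$ is open. Then there is a continuous $b:\mathbb R^n\to\omega(\varepsilon)\bar B$ such that the operator $\tilde g(x)u=g(x)u+\langle b(x),u\rangle e$ satisfies*
$$T\subset\operatorname{Sol}(\tilde g,\mathbb R^n)\subset O .$$

*Proof* Put $P(x)=g(x)^{\mathsf T}\Xi$. This compact convex set depends continuously on $x$, and so does its element $\pi(x)$ of least norm. For any $b$, the function $h_{\tilde g}(x,\cdot)$ is the support function of $P(x)+b(x)$. Hence $x\in\operatorname{Sol}(\tilde g,\mathbb R^n)$ exactly when $0\in P(x)+b(x)$. In particular $A=\pi^{-1}(0)$.

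For $x\in T$, put $b(x)=-\pi(x)$. Then $0\in P(x)+b(x)$, and $\|b(x)\|\le\omega(\varepsilon)$ because $T\subset A^\varepsilon$.

For $x\notin O$, let $y=\Phi(x)\notin A$, where $\Phi$ is the map of Definition 2.2. Put $\eta=\pi(y)/\|\pi(y)\|$ and $b(x)=\omega(\varepsilon)\eta$. Every $z\in P(x)$ is within distance $\omega(\varepsilon)$ of $P(y)$, so
$$\langle z+b(x),\eta\rangle\ge\|\pi(y)\|>0 .$$
Thus $0\notin P(x)+b(x)$.

We have defined $b$ continuously on the disjoint closed sets $T$ and $\mathbb R^n\setminus O$. Tietze's theorem extends it to $\mathbb R^n$ with the required bound. □

The use of Minty-type inequalities for vector problems, on which condition (i) is modelled, goes back to Giannessi [12].
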